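\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\work}{\mathit{work}}

\title{Catch Up: A Short Proof of the Speedup Bound of Global
Deadline-Monotonic Scheduling for Arbitrary-Deadline Sporadic Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sporadic task releases jobs subject to a minimum inter-arrival time, and
each job must finish within the relative deadline of the task. With arbitrary
deadlines, several jobs of a task can be pending together, although only one
of them may run at a time. Chen, von der Br\"uggen, and Ueter proved that, for
such task systems on $M\geq2$ identical processors, preemptive global
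deadline-monotonic (DM) scheduling has a speedup bound of $3-1/M$, and that
this is asymptotically tight. We give a short proof of the bound by comparing
the DM schedule directly with a feasible schedule. The proof needs neither
workload functions nor demand bound functions, and it never refers to the
periods. We also show that the bound is exactly tight for every $M\geq2$.
Finally, the one lemma behind the upper bound gives short proofs of their
strongest schedulability test and of the linear-time test from which they
obtained the bound.
\end{abstract}

\section{Introduction}

Recurrent real-time activities are commonly modeled as \emph{sporadic tasks}.
Task $\tau_i$ releases \emph{jobs} at least $T_i$ time units apart, and each
job needs at most $C_i$ units of work within $D_i$ time units of its arrival.
A task set has \emph{constrained deadlines} if $D_i\leq T_i$ for all tasks,
and \emph{arbitrary deadlines} if no such relation is imposed.

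Under \emph{global fixed-priority preemptive scheduling} on $M$ identical
processors, the processors always serve the highest-priority tasks that have
pending work. The \emph{deadline-monotonic} (DM) assignment prefers tasks with
shorter relative deadlines. Global DM is not optimal, and its loss is measured
by the extra speed it needs to schedule every feasible task set. Arbitrary
deadlines complicate this question, since a task can carry a whole queue of
unfinished jobs into the interval under analysis.

\subsection{Related Work}

For independent jobs, Phillips et al.~\cite{PSTW} showed that a
work-conserving schedule at speed $2-1/M$ has, at every time, done at least as
much work as any unit-speed schedule. Baruah et al.~\cite{BBMS} proved the
speedup bound $3-1/M$ for global DM with constrained deadlines. Bonifaci et
al.~\cite{BMSW} obtained the same bound for sporadic DAG tasks by comparison
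with an idealized schedule. Their model lets successive releases of a task run
in parallel, so its DM schedule differs from the one studied here.

For sequential tasks with arbitrary deadlines, Baker~\cite{Baker} and Baruah
and Fisher~\cite{BF} analyzed a window that extends backwards from a deadline
miss. The latter analysis gives the speedup bound $2+\sqrt3$. Chen, von der
Br\"uggen, and Ueter~\cite{CBU} improved this to $3-1/M$ and gave the lower
bound $3-3/(M+1)$. Theirs is the only proof of $3-1/M$ for this model that we
know. It limits the number of carry-in tasks, divides them into heavy and
light ones, and bounds the workload of a light task by a four-case analysis.
The resulting test is linearized, weakened in further steps, and finally
compared with three necessary conditions for feasibility.

\subsection{Our Contribution}

Table~\ref{tab:summary} shows the old and new bounds. For every $M\geq2$, we
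provide the following.
\begin{itemize}
\item We prove the speedup bound $3-1/M$ of
  \cite[Theorem~5.2]{CBU} directly. The entire proof consists of
  Lemma~\ref{lem:window} and Theorem~\ref{thm:upper}. We find a time at which
  DM has caught up with a feasible schedule on every task. From then on, the
  capacity of that schedule bounds all the interference at once, so the
  workloads of individual tasks need not be estimated.
\item We raise the lower bound to $3-1/M$ in Theorem~\ref{thm:lower}. This
  determines the speedup factor of global DM for arbitrary deadlines.
\item The analysis in \cite{CBU} also yields schedulability tests with the
  same speedup bound. Section~\ref{sec:tests} derives the strongest and the
  weakest of them, and their speedup bound, from Lemma~\ref{lem:window}. The
  first two results do not depend on that section.
\end{itemize}

Several ingredients are inherited. Lemma~\ref{lem:window} is a streamlined
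form of the window extension in \cite{Baker,BF}, and its part~(b) corresponds
to the observation in \cite[Eq.~(12)]{CBU}. Comparing the work of two
schedules follows \cite{PSTW}, and doubling the window to handle DM comes from
\cite{BBMS,BMSW}. The simplification lies in combining these ideas for whole
tasks instead of single jobs. Our lower bound modifies the task set of
\cite[Theorem~5.4]{CBU}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & upper bound & lower bound\\ \hline
Baruah and Fisher \cite{BF} & $2+\sqrt3$ & \\
Chen et al.\ \cite{CBU} & $3-1/M$ & $3-3/(M+1)$\\
this paper & $3-1/M$ (direct proof) & $3-1/M$\\ \hline
\end{tabular}
\caption{Bounds on the speedup factor of global DM with arbitrary deadlines.}
\label{tab:summary}
\end{table}

\section{System Model, Definitions, and Assumptions}

Sporadic tasks $\tau_1,\ldots,\tau_N$, with $C_i,D_i,T_i>0$, run on $M\geq2$
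identical processors from time $0$. Preemption and migration are free. In no
schedule may a task use two processors at the same time.

A task is \emph{active} if one of its jobs has arrived and is unfinished. The
tasks are indexed by decreasing priority. A global fixed-priority schedule
runs the $M$ active tasks with the smallest indices, or all active tasks if
there are fewer, and serves the jobs of each task in arrival order. Under
global DM we have $D_1\leq\cdots\leq D_N$, with ties ordered arbitrarily.

\subsection{Resource Augmentation}

A processor of speed $s$ performs $s$ units of work per time unit. A schedule
is \emph{feasible} if it meets all deadlines. A task set is feasible at speed
$s$ if every job sequence that it can generate has a feasible schedule at that
speed. An algorithm has \emph{speedup bound} $s$ if, at speed $s$, it meets
all deadlines of every task set that is feasible at speed $1$. A
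schedulability test has speedup bound $s$ if it accepts every such task set at
speed $s$.

\subsection{Definitions}

For a global fixed-priority schedule $S$, we use the following notation.
\begin{itemize}
\item $W_i(u,v)$ is the work done for $\tau_i$ in $[u,v)$, and
  $W(u,v)=\sum_i W_i(u,v)$.
\item $a_i(t)$ is the latest time $a\in[0,t]$ such that all jobs of $\tau_i$
  arriving strictly before $a$ are finished by $a$.
\end{itemize}
The time $a_i(t)$ exists because $a=0$ qualifies and each job excludes only
the open interval between its arrival and its finish. By definition, $\tau_i$
is active throughout $(a_i(t),t)$.

\section{Analysis Window Extension}

Let $S$ be any global fixed-priority schedule at speed $1$. Fix
$0<\rho\leq1$, and set
\[
  \mu=M-(M-1)\rho,\qquad \Phi(t)=W(0,t)-\mu t .
\]

\begin{definition}[task that is behind]
Task $\tau_i$ is \emph{behind} at time $t$ if $W_i(a,t)<\rho\,(t-a)$ for
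$a=a_i(t)$.
\end{definition}

\begin{lemma}\label{lem:window}
Suppose that $\tau_k$ is behind at time $t_d$. Let $t_0$ be the earliest
minimizer of the continuous function $\Phi$ on $[0,a_k(t_d)]$. Then
\begin{enumerate}
\item[(a)] $W(t_0,t_d)>\mu\,(t_d-t_0)$, and
\item[(b)] no task is behind at $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let any task $\tau_i$ be behind at any time $t$, and write $a=a_i(t)$ and
$w=W_i(a,t)$. Whenever $\tau_i$ does not run in $(a,t)$, all $M$ processors
are busy. Hence
\[
  W(a,t)\;\geq\; w+M(t-a-w)\;=\;M(t-a)-(M-1)w\;>\;\mu\,(t-a),
\]
that is, $\Phi(t)>\Phi(a_i(t))$. For $\tau_k$ at $t_d$, this gives
$\Phi(t_d)>\Phi(a_k(t_d))\geq\Phi(t_0)$, which is~(a). For a task behind at
$t_0$, it would contradict the minimality of $\Phi(t_0)$, which proves~(b).
\end{proof}

\section{Global Deadline-Monotonic (DM) Scheduling}

We first prove the upper bound and then show that it cannot be improved.

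\begin{theorem}\label{thm:upper}
For arbitrary-deadline sporadic task systems on $M\geq2$ processors, $3-1/M$
is a speedup bound of global DM.
\end{theorem}

\begin{proof}
Let $\rho=1/(3-1/M)$, so that $\mu=2M\rho$. After rescaling work, we are given
a job sequence with a feasible schedule $S^*$ at speed $\rho$, and we must
show that its DM schedule $S$ at speed $1$ is feasible. We write $W_i^*$ and
$W^*$ for the work done in $S^*$.

Suppose that a job $J$ of $\tau_k$ misses its deadline $t_d$ in $S$. Delete
from both schedules the tasks of lower priority than $\tau_k$, the jobs of
$\tau_k$ after $J$, and all jobs arriving at or after $t_d$. Up to $t_d$, DM
executes the remaining jobs as before. By the DM order, all remaining
deadlines are at most $t_d+D_k$.

By time $a=a_i(t)$, schedule $S$ has done all the work of $\tau_i$ that
arrived before $a$. In $[a,t)$, schedule $S^*$ does at most $\rho\,(t-a)$ work
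for $\tau_i$. Therefore,
\begin{equation}\label{eq:compare}
  \tau_i\text{ is not behind at }t
  \quad\Longrightarrow\quad W_i(0,t)\geq W_i^*(0,t).
\end{equation}
At $t_d$, schedule $S^*$ has finished all jobs of $\tau_k$ and $S$ has not. So
$\tau_k$ is behind at $t_d$, and Lemma~\ref{lem:window} provides a time
$t_0\leq a_k(t_d)$. This is no later than the arrival of $J$, so
$\Delta=t_d-t_0\geq D_k$.

Part~(b) and Eq.~\eqref{eq:compare} give $W(0,t_0)\geq W^*(0,t_0)$. Also
$W(0,t_d)\leq W^*(0,t_d+D_k)$, since $S^*$ has finished every job by
$t_d+D_k$. Together with part~(a), we obtain the contradiction
\[
  2M\rho\Delta\;<\;W(t_0,t_d)\;\leq\;W^*(t_0,t_d+D_k)
  \;\leq\;M\rho\,(\Delta+D_k)\;\leq\;2M\rho\Delta. \qedhere
\]
\end{proof}

The proof uses the feasibility of only the job sequence at hand, and it
mentions neither $T_i$ nor $C_i$. It therefore applies to any feasible job
sequence of sequential tasks with fixed relative deadlines, provided that
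finitely many jobs arrive in each bounded interval.

\begin{theorem}\label{thm:lower}
For every $M\geq2$ and $0<s<3-1/M$, some arbitrary-deadline sporadic task set
is feasible at speed $1$ but is not schedulable by global DM at speed $s$.
\end{theorem}

\begin{proof}
For an integer $n\geq2$, let $\mathbf T^n$ consist of the following $N=2M+1$
tasks:
\begin{itemize}
\item $C_i=1-1/n$, $T_i=1$, $D_i=n+2$, for $i=1,\ldots,M$;
\item $C_i=(1-1/M)\,n$, $T_i=n^2$, $D_i=n+3$, for $i=M+1,\ldots,2M$;
\item $C_N=n$, $T_N=n^2$, $D_N=n+4$.
\end{itemize}
The Appendix shows that $\mathbf T^n$ is feasible at speed $1$, whereas global
DM needs speed at least
\begin{equation}\label{eq:lower}
  1-\frac1n+\Bigl(2-\frac1M\Bigr)\frac{n}{n+4}.
\end{equation}
This tends to $3-1/M$, so it exceeds $s$ for large $n$.
\end{proof}

\section{Schedulability Tests}\label{sec:tests}

We now recover the tests of Chen et al.\ for an arbitrary priority order at
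speed $1$. Let $U_i=C_i/T_i$ and $\delta_i=C_i/\min\{D_i,T_i\}$. As in
\cite{CBU}, we assume that $\delta_i\leq1$ for all tasks, and we test $\tau_k$
once $\tau_1,\ldots,\tau_{k-1}$ are known to meet their deadlines.

\subsection{Analysis Based on Workload Functions}

The work done in an interval of length $x$ on jobs of $\tau_i$ arriving in
that interval is at most
\[
  \work_i(x)=pC_i+\min\{C_i,\;x-pT_i\},\qquad p=\lfloor x/T_i\rfloor,
\]
because at most $p+1$ jobs arrive and job number $p+1$ has at most $x-pT_i$
time to run. For $\Delta>0$ and $0<\rho\leq1$, define
\begin{equation}\label{eq:omega}
  \omega_i(\Delta)=
  \begin{cases}
    \work_i(\Delta+D_i) & \text{if } U_i>\rho,\\
    \Delta & \text{if } U_i\leq\rho \text{ and } \Delta\leq C_i,\\
    \max_{\phi\geq0}\{\work_i(\Delta+\phi)-\rho\phi\} & \text{otherwise.}
  \end{cases}
\end{equation}
In all three cases, $\omega_i(\Delta)\geq\work_i(\Delta)$.

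The maximum has a closed form. The maximized function has slopes $1-\rho\geq0$
and $-\rho<0$, so only $\phi=0$ and the corners $\Delta+\phi=jT_i+C_i$ matter.
From one such corner to the next, its value changes by $C_i-\rho T_i\leq0$.
The maximum is therefore
\[
  \max\bigl\{\work_i(\Delta),\;(j+1)C_i-\rho\,(jT_i+C_i-\Delta)\bigr\},
  \qquad j=\lceil(\Delta-C_i)/T_i\rceil .
\]
Thus $\omega_i$ equals the function $\omega_i^{heavy}$ of \cite{CBU} if
$U_i>\rho$, and $\omega_i^{light}$ otherwise. (The formula there has the
additional candidate $jC_i$, which is at most $\work_i(\Delta)$.)

\begin{theorem}[{\cite[Theorem~3.10]{CBU}}]\label{thm:test}
Write $D_k'=(\ell-1)T_k+D_k$ and $\mu=M-(M-1)\rho$. Suppose that for every
integer $\ell\geq1$ there is a $\rho\in[\ell C_k/D_k',1]$ such that
\begin{equation}\label{eq:test}
  \ell C_k+\sum_{i\in I}\omega_i(\Delta)
  +\sum_{i<k,\;i\notin I}\work_i(\Delta)\;\leq\;\mu\Delta
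\end{equation}
for all $\Delta\geq D_k'$ and all $I\subseteq\{1,\ldots,k-1\}$ with
$|I|\leq\lceil\mu\rceil-1$. Then $\tau_k$ meets all its deadlines. If
$D_k\leq T_k$, the condition for $\ell=1$ suffices.
\end{theorem}

The worst set $I$ collects the largest differences
$\omega_i(\Delta)-\work_i(\Delta)$, which is how the test is stated in
\cite{CBU}.

\begin{proof}
Let $J$ be the first job of $\tau_k$ to miss its deadline $t_d$, and let it be
the $\ell$-th job of $\tau_k$ arriving at or after $t_a=a_k(t_d)$. Then
$t_d-t_a\geq D_k'$. If $D_k\leq T_k$, all earlier jobs of $\tau_k$ finish by
the arrival of $J$, so $\ell=1$. Take the $\rho$ given for this $\ell$. Delete
the lower-priority tasks and the jobs of $\tau_k$ arriving before $t_a$. This
affects neither $t_a$ nor the other jobs. Now
$W_k(0,t_d)<\ell C_k\leq\rho\,(t_d-t_a)$, so $\tau_k$ is behind at $t_d$.

Take $t_0$ from Lemma~\ref{lem:window}. Set $\Delta=t_d-t_0\geq D_k'$,
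$\phi_i=t_0-a_i(t_0)$, and $I=\{i<k:\phi_i>0\}$. The tasks in $I$ are all
active on some interval $(t_0-\varepsilon,t_0)$. If $|I|\geq\mu$, at least
$\min\{|I|,M\}\geq\mu$ processors are busy there, so
$\Phi(t_0-\varepsilon)\leq\Phi(t_0)$, contrary to the choice of $t_0$. Hence
$|I|\leq\lceil\mu\rceil-1$.

By part~(b) of the lemma, every $i<k$ satisfies
\[
  W_i(t_0,t_d)=W_i(t_0-\phi_i,t_d)-W_i(t_0-\phi_i,t_0)
  \leq\work_i(\Delta+\phi_i)-\rho\phi_i .
\]
For $i\notin I$, this bound is $\work_i(\Delta)$. We also have
$W_i(t_0,t_d)\leq\Delta$, and $W_i(t_0,t_d)\leq\work_i(\Delta+D_i)$ because
jobs of $\tau_i$ arriving before $t_0-D_i$ are finished by $t_0$. So
$W_i(t_0,t_d)\leq\omega_i(\Delta)$ in each case of Eq.~\eqref{eq:omega}.
Summing and using Eq.~\eqref{eq:test} gives $W(t_0,t_d)\leq\mu\Delta$, which
contradicts part~(a).
\end{proof}

\subsection{Linear-Time Schedulability Test}

\begin{theorem}[{\cite[Theorems~4.7 and~5.3]{CBU}}]\label{thm:linear}
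Let $\rho_k=\max\{U_1,\ldots,U_{k-1},\delta_k\}$. The condition of
Theorem~\ref{thm:test} holds whenever
\begin{equation}\label{eq:linear}
  \delta_k+\sum_{i<k}\Bigl(\frac{(1-U_i)C_i}{D_k}+U_i\Bigr)
  \;\leq\;M-(M-1)\rho_k .
\end{equation}
Under global DM, both tests have speedup bound $3-1/M$.
\end{theorem}

\begin{proof}
Since $D_k'\geq\ell\min\{D_k,T_k\}$, we have $\ell C_k\leq\delta_kD_k'$, so we
may choose $\rho=\rho_k$ for every $\ell$. The inequality
$\min\{C_i,y\}\leq(1-U_i)C_i+U_iy$ gives the bound
$\work_i(x)\leq(1-U_i)C_i+U_ix$ of Bini et al.~\cite{BNRB}. For $i<k$, the
same bound holds for $\omega_i$, because $U_i\leq\rho$. As
$\Delta\geq D_k'\geq D_k$, multiplying Eq.~\eqref{eq:linear} by $\Delta$ now
yields Eq.~\eqref{eq:test}.

For the speedup bound, let the tasks be in DM order and feasible at speed
$\sigma=1/(3-1/M)$. Release them together and then periodically, with full
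execution times. The first jobs show that $C_i\leq\sigma D_i$ and
$\sum_{i\leq k}C_i\leq M\sigma D_k$. The long-run demand shows that
$U_i\leq\sigma$ and $\sum_iU_i\leq M\sigma$. In particular,
$\rho_k\leq\sigma$. Since $\delta_k\leq C_k/D_k+U_k$, the left-hand side of
Eq.~\eqref{eq:linear} is at most
$2M\sigma=M-(M-1)\sigma\leq M-(M-1)\rho_k$.
\end{proof}

\section{Conclusion}

For sequential sporadic tasks with arbitrary deadlines, the speedup factor of
global DM on $M\geq2$ identical processors is exactly $3-1/M$. The upper bound
follows from minimizing one function and comparing two schedules at the
minimizer. The same time instant yields the tests in
Section~\ref{sec:tests}. Our lower bound uses deadlines much longer than
periods, so it does not settle the factor for constrained deadlines.

\appendix
\section{Appendix: Additional Proofs}

The following two lemmas complete the proof of Theorem~\ref{thm:lower}.

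\begin{lemma}
If global DM schedules $\mathbf T^n$ at speed $s$, then $s$ is at least the
value in Eq.~\eqref{eq:lower}.
\end{lemma}

\begin{proof}
Release all tasks at time $0$ and then periodically, with full execution
times. The identical tasks $\tau_1,\ldots,\tau_M$ run in lockstep and occupy
all processors whenever they are active. In the remaining time, the same holds
for $\tau_{M+1},\ldots,\tau_{2M}$. Hence no two of $\tau_1$, $\tau_{M+1}$, and
$\tau_N$ run together, and $\tau_N$ runs only when no other task is active.

Let the first job of $\tau_N$ finish at $f\leq n+4$. All higher-priority jobs
arriving before $f$ are finished by then. Adding up the work of these three
tasks gives
\[
  sf\;\geq\;(1-1/n)f+(1-1/M)\,n+n .
\]
Dividing by $f$ and using $f\leq n+4$ proves the claim.
\end{proof}

\begin{lemma}
The task set $\mathbf T^n$ is feasible at speed $1$.
\end{lemma}

\begin{proof}
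Take any job sequence. We may assume that each job needs its full execution
time. Round every arrival up to an integer. The periods are integers, so the
inter-arrival constraints still hold. It suffices to finish each job within
$n+1$ time units of its rounded arrival.

We allocate work in unit slots. Call $\tau_1,\ldots,\tau_M$ \emph{small} and
the other tasks \emph{large}. A job of a large task $\tau_i$ receives
$C_i/n\leq1$ in each of the $n$ slots following its arrival, and so finishes
in time. These rates sum to $M$ over the large tasks. If the large tasks
receive $x\leq M$ in total in a slot, offer $1-x/M$ to each small task, which
spends it on its pending jobs in arrival order. In each slot, the amounts are
at most $1$ per task and sum to $M$. McNaughton's wrap-around rule~\cite{McN}
realizes them without running a task in parallel with itself: lay them end to
end and cut the line into $M$ pieces of length $1$.

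A large task uses at most $n$ of any $n^2$ consecutive slots. Among
$L=pn^2+q$ consecutive slots, where $0\leq q<n^2$, it therefore uses at most
\[
  pn+\min\{n,q\}\;\leq\;pn+(1-1/n)\,n+q/n\;=\;n-1+L/n .
\]
Hence, in any $L$ consecutive slots, each small task is offered at least
$L-(n-1+L/n)=(1-1/n)(L-n)$.

Suppose that a job of a small task arrives at $r$ and is unfinished at
$r+n+1$. Let $a\leq r$ be the last integer time by which the task has finished
all its jobs that arrived strictly earlier. In $[a,r+n+1)$, the task spends
all its offers on jobs arriving in $[a,r]$. These jobs need at most
$(1-1/n)(r-a+1)$ work, and the bound above with $L=r+n+1-a$ shows that the
offers amount to at least this much. So the job is finished by $r+n+1$, a
contradiction.
\end{proof}

\end{document}
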